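# ITEM COUNT MATTERS ONLY THROUGH NOISE: NEAR-OPTIMAL PAC SELECTION FROM DUELS UNDER RANK-d CORRELATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $n$ items with a known correlation matrix of rank at most $d$. Feedback follows a Plackett-Luce model with scores $e^{\beta\, q\cdot v_i}$, for an unknown query $q$ and a known sharpness $\beta\in[1,\infty]$. With probability $1-\delta$, the learner must return an item whose similarity to $q$ is within $\alpha$ of the best. For $n\ge d\ge2$ and $\alpha,\delta\le 1/10$, we prove that the worst-case number of duels needed is

$$d+\frac{d\,\min\{d,\log n\}}{(\alpha\beta)^2}$$

up to powers of $\log(d/(\alpha\delta))$. The hidden factors involve neither $n$ nor $\beta$. In particular, at constant confidence, $d\cdot\mathrm{polylog}(d/\alpha)$ noiseless comparisons suffice for every item set. Earlier bounds carry a factor $\log n$, which makes them quadratic in $d$ in the worst case. Our main tool reduces any item set to a shortlist of $O(d/\alpha)$ items. For finite $\beta$, the algorithm extends to subsets of a fixed size $n_s\le d$ at an extra factor of $n_s$, up to logarithms.

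## 1 INTRODUCTION

Recommenders and retrieval systems often represent items as vectors and learn a user's taste by asking which item is preferred. The catalogue may be exponentially larger than the embedding dimension, for example when the items are bundles or routes. Almost all items must then be ruled out without being played.

Anonymous (n.d.) studies this problem under a Plackett-Luce (PL) model whose scores come from cosine similarity. That paper introduces *inferred updates*, which use the correlation matrix to transfer an observed outcome to unplayed items. Its updates condition on one outcome at a time and can be persistently wrong for some queries. Its guarantee for them therefore assumes a separated block structure, and it still grows linearly with the size of the winning block.

We ask: *how many plays does a known embedding leave necessary, and does the number of items matter at all?*

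Each duel gives at most one bit, and describing the query takes about $d\log(1/\alpha)$ bits. However, the learner can only compare catalogue items, and all of these comparisons may have very predictable outcomes while the best item remains unknown. We show that this can happen only when the catalogue is effectively small.

Write $\Delta=\alpha\beta$, and let $\tilde O$ hide powers of $\log(d/(\alpha\delta))$. For rank at most $d$ and $\beta\ge1$, we obtain four results.

1. The *Collapse* procedure reduces any item set to $O(d/\alpha)$ items while keeping a near-best one. Without noise it uses $O(d\log(d/\alpha))$ comparisons (Theorem 1).
2. *Collapse and Sieve* (*CS*) finds a near-best item with $\tilde O(d+d\min\{d,\log n\}/\Delta^2)$ duels (Theorem 2). Theorem 3 treats fixed larger subsets at finite sharpness.
3. This number of duels is optimal in the worst case, up to the hidden logarithms, for $n\ge d\ge 2$ and $\alpha,\delta\le1/10$ (Theorem 4).
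4. With exact comparisons, we remove the dependence on the number of items from two other problems: optimizing bounded integer weights over a set system, and labelling points under a halfspace with margin (Corollary 1).

## 2 RELATED WORK

Without item information, PAC selection in the PL model takes about $n/\epsilon^2$ plays (Saha & Gopalan, 2019). With linear scores, a central difficulty is that duels between distant items are nearly deterministic. The regret bound of Ben Yahmed et al. (2026) has an additive term $\kappa d^3$, where $\kappa$ can be exponential in $\beta$. Kayal et al. (2025) remove $\kappa$ for sufficiently long horizons. Chen et al. (2025) obtain polynomial dependence on the score range in a contextual model.

The closest work concerns exact comparisons. Kane et al. (2017) introduced the method of sorting a random sample and inferring a constant fraction of the remaining points. Zhang et al. (2023) adapted it to near-best selection, with $O(d\log^2(d/\alpha)\log n)$ comparisons. Cohen-Addad et al. (2025) adapted it to combinatorial optimization. Each method needs about $\log n$ rounds. Passing to a net only reduces $\log n$ to order $d\log(1/\alpha)$, so the worst-case bounds remain quadratic in $d$.

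Near-linear bounds are known when the learner may construct artificial items (Nanongkai et al., 2012). Our learner plays only the given items.

Our second stage follows Kane et al. and analyses the sample by compression (Littlestone & Warmuth, 1986). Zhang et al. also attach tied items to representatives, but their bound grows with the size of the largest tied set. Our first stage uses centroid cuts, as in Lobel et al. (2018). The use of convex geometry to show that items with close means give a balanced comparison appears in Kahn & Linial (1991). The new step is to turn the absence of such comparisons into a short list.

## 3 PRELIMINARIES AND PROBLEM SETUP

**Notation** We write $\|x\|_M=(x^\top Mx)^{1/2}$ and $1/\infty=0$. The learner knows a correlation matrix of rank at most $d$, where $d\ge2$. Factoring it gives unit vectors $v_1,\dots,v_n\in\mathbb R^d$. Only the projection of the query on their span matters, so we take $q\in\mathbb R^d$ with $\|q\|\le1$. Any such $q$ can be made a unit vector by adding a coordinate that no item uses. Put
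$$s_i=q\cdot v_i,\qquad h_{ij}=v_i-v_j.$$
Our upper bounds use only $\|v_i\|\le1$.

**Feedback Model** Let $\theta_i=e^{\beta s_i}$ and $\theta(G)=\sum_{i\in G}\theta_i$. A play of a set $G$ returns $i\in G$ with probability $\theta_i/\theta(G)$, independently of the past. For $\beta=\infty$, it returns a uniformly random maximizer of $s_i$ in $G$. Our noiseless upper bounds hold under any tie-breaking rule. A *duel* is a play with $|G|=2$.

**Performance Objective** For $\alpha,\delta\in(0,1)$, a learner is *$(\alpha,\delta)$-correct* if, for every $q$, its output $i$ satisfies $s_i\ge\max_js_j-\alpha$ with probability at least $1-\delta$. Its sample complexity is its maximum number of plays.

The usual $(\epsilon,\delta)$-PAC objective asks that the output beat the best item with probability above $1/2-\epsilon$. For finite $\beta$, this means a gap below $\beta^{-1}\ln\frac{1+2\epsilon}{1-2\epsilon}$, so $\alpha=\epsilon/\beta$ suffices.

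**Parameters** For a sufficiently large absolute constant $C_0$, set
$$\tau=\frac\alpha8,\quad \lambda=\frac{\tau^2}4,\quad \eta=\frac{\tau}{8d+9},\quad \gamma=\Big\lceil2d\log_2\frac8\lambda\Big\rceil,\quad \delta'=\Big(\frac{\alpha\delta}{C_0d}\Big)^2.$$

## 4 ESTIMATING SCORE GAPS WITH ITEM CORRELATIONS

### 4.1 Testing a pair

For finite $\beta$, *Test*$(i,j)$ plays $\lceil5000\ln(2/\delta')\rceil$ duels. It reports $i\succ j$ if $i$ wins a fraction at least $0.967$, reports $j\succ i$ in the opposite case, and otherwise reports a tie.

By Hoeffding's inequality, the observed fraction is within $0.01$ of its mean except with probability $\delta'$. The logistic function is below $0.953$ at $3$ and above $0.982$ at $4$. Outside the exceptional event, therefore,

$$i\succ j\ \Rightarrow\ s_i-s_j\ge3/\beta,\qquad \text{tie}\ \Rightarrow\ |s_i-s_j|\le4/\beta. \tag{1}$$

For $\beta=\infty$, *Test* plays once and reports the winner. Then (1) always holds and no tie is reported.

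### 4.2 Inferred updates from tied pairs

For a list $H$ of item pairs, identified with their difference vectors, put $V_H=\lambda I+\sum_{h\in H}hh^\top$. Items $i,j$ are *linked* by $H$ if $\|h_{ij}\|_{V_H^{-1}}\le1$. Every item is linked to itself, every pair in $H$ is linked, and links persist when $H$ grows.

**Lemma 1 (Short lists)** *If each pair in $H$ is not linked by the pairs before it, then $|H|\le\gamma$.*

This is the standard determinant argument from linear bandits (Abbasi-Yadkori et al., 2011). Appendix A.1 gives the proof.

**Lemma 2 (Estimating linked gaps)** *Let $H$ contain at most $\gamma$ pairs, each with $|q\cdot h|\le4/\beta$. Using $\tilde O(d+d\min\{d,\log n\}/\Delta^2)$ fresh duels of these pairs, one can compute $\hat q$ such that, with probability at least $1-\delta'$,*
$$|(\hat q-q)\cdot h_{ij}|\le\tau\quad\text{for all linked } i,j. \tag{2}$$
*For $\beta=\infty$, the choice $\hat q=0$ works without any plays.*

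**Proof (sketch)** Each gap in $H$ has a bounded, almost unbiased estimator. Ridge regression transfers these estimates to linked pairs with a coefficient vector of norm at most one. The full proof is in Appendix A.2.

### 4.3 Inferred updates from ordered items

Large gaps cannot be measured cheaply, but their signs are still useful. For a list of items $Z=(z_1,\dots,z_t)$, put
$$g_i=v_{z_i}-v_{z_{i+1}},\qquad U_j=\lambda I+\sum_{i<j}g_ig_i^\top.$$
An item $y$ is *covered* by $Z$ if $\|v_y-v_{z_j}\|_{U_j^{-1}}\le1$ for some $j\le t$. Members of $Z$ are covered, and coverage persists when items are appended.

**Lemma 3 (Covered items are dominated)** *If $s_{z_1}\ge\dots\ge s_{z_t}$, then every covered item $y$ satisfies $s_y\le s_{z_1}+\tau/2$.*

This is an ellipsoidal form of the conic inference of Kane et al. (2017). It is proved in Appendix A.3.

## 5 ALGORITHM: COLLAPSE

### 5.1 Algorithm Overview

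*Collapse* keeps a convex body $W$ of plausible queries and a list $H$ of tied pairs. Let $c$ and $\Sigma$ be the mean and covariance of the uniform distribution on the current $W$. A pair $i,j$ is *open* if

$$|c\cdot h_{ij}|\le\eta,\qquad \|h_{ij}\|_\Sigma>8\eta,\qquad\text{and } i,j\text{ are not linked by }H.$$

**Algorithm 1: Collapse**

1. Let $W$ be the ball of radius $2$ about the origin, and let $H$ be empty.
2. While an open pair exists, test one.
   - If the result is $i\succ j$, replace $W$ by $W\cap\{w:w\cdot h_{ij}\ge-\eta\}$.
   - If the result is a tie, append the pair to $H$.
3. Compute $\hat q$ from $H$ by Lemma 2.
4. Group the items into *buckets* by the value of $\lfloor c\cdot v_i/\eta\rfloor$. Choose a reference item $r$ in each bucket.
5. For each item $i$ with reference $r$, put $e_i=\hat q\cdot h_{ir}$ if $i,r$ are linked, and $e_i=0$ otherwise.
6. Return a set $S$ containing one maximizer of $e_i$ from each bucket.

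### 5.2 Sample complexity and correctness of *Collapse*

**Theorem 1 (Every item set collapses)** *If (1) and (2) hold throughout, Collapse makes at most $9d\ln(4/\eta)+\gamma=O(d\log(d/\alpha))$ tests. Every item satisfies $|e_i-(s_i-s_r)|\le\tau$. The set $S$ has at most $4/\eta+2=O(d/\alpha)$ items, and*
$$\max_{i\in S}s_i\ge\max_{i\in[n]}s_i-2\tau.$$

**Proof (sketch)** Testing an open pair either removes a constant fraction of $W$ or doubles $\det V_H$. When no pair is open, every gap inside a bucket is either small or estimable. There are few buckets because they divide a one-dimensional range. The full proof is in Appendix A.4.

**Remarks** The theorem does not assert that $c$ is close to $q$, or that $c$ orders the buckets correctly. It only settles each bucket internally. After this step, a factor $\log|S|$ is affordable.

## 6 ALGORITHM: COLLAPSE AND SIEVE

### 6.1 Algorithm Overview

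Let $p=3\gamma+3$, and let $m$ be the least positive integer with $(m+1)^p2^{p-m}\le\delta'$. Then $m=O(\gamma\log\gamma+\log(1/\delta'))$.

**Algorithm 2: Collapse and Sieve (CS)**

Obtain $S$ from *Collapse*. Set $F=\emptyset$ and $R=\lfloor\log_2|S|\rfloor+1$. Repeat the following round $R$ times, stopping early if $S$ is empty.

1. **Sample.** Draw $m$ items independently and uniformly from $S$.
2. **Sort.** Start an empty list of *anchors*, ordered from best to worst. Process each distinct sampled item by binary search with *Test*. If it ties with an anchor, *attach* it to that anchor. Otherwise insert it as a new anchor. Call the final anchors $a_1,a_2,\dots$.
3. **Link.** Start a new empty list $H$. Scan the attached pairs, appending each that is not yet linked. Compute $\hat q$ by Lemma 2.
4. **Cover.** Start an empty list $Z$. Scan $a_3,a_4,\dots$ in order, appending each that is not yet covered.
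5. **Eliminate.** Apply both rules below, using $S$ as it was at the start of the round.
   - (i) For each of $a_1,a_2$ that exists, remove all items of $S$ linked to it. Add one of them with the largest $\hat q\cdot v_x$ to $F$.
   - (ii) Remove each $x\in S$ that is linked to a covered $y\in S$ with $\hat q\cdot h_{xy}\le4/\beta+\tau$.

Finally, return an item within $2\tau$ of the best in $F$, found by an unstructured selection algorithm (Appendix A.5).

### 6.2 Sample complexity and correctness of *CS*

**Theorem 2 (Upper bound)** *For every correlation matrix of rank at most $d$, every $\beta\in[1,\infty]$ and all $\alpha,\delta\in(0,1)$, CS is $(\alpha,\delta)$-correct and uses*
$$\tilde O\Big(d+\frac{d\min\{d,\log n\}}{\Delta^2}\Big)$$
*duels. For $\beta=\infty$ and constant $\delta$, it uses $O(dL^2\log^2(dL))$ duels, where $L=\log_2(d/\alpha)$.*

**Proof (sketch)** No removed item is much better than the best finalist in $F$. In each round, at most $p$ sampled items describe a set that contains the whole sample and is removed. Such a set contains half of $S$ with high probability. The full proof is in Appendix A.5.

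**Remarks** Take $\beta$ finite and $\alpha=\epsilon/\beta$. Then *CS* is $(\epsilon,\delta)$-PAC with
$$\frac{d\min\{d,\log n\}}{\epsilon^2}\,\mathrm{polylog}\frac{d\beta}{\epsilon\delta}$$
duels. No block structure is assumed, and sharpness enters only through logarithms.

**Theorem 3 (Fixed subset size)** *Let $1\le\beta<\infty$ and $2\le n_s\le n$, and suppose every play must contain exactly $n_s$ distinct items. For rank at most $d$, there is an $(\alpha,\delta)$-correct learner with sample complexity*
$$\tilde O\Big(n_s\Big(n_s+d+\frac{d\min\{d,\log n\}}{\Delta^2}\Big)\Big),$$
*where $\tilde O$ also hides powers of $\log n_s$.*

**Proof (sketch)** Each duel is simulated inside a set in which the pair wins with probability $\Omega(1/n_s)$. Appendix A.6 shows how to find these sets.

**Corollary 1 (Exact comparisons)**

*(a) Given any family of subsets of $[d]$ and unknown integer weights in $[-B,B]$, an optimal member can be found with $O(d\log^2d\,\log(dB))$ expected comparisons between members.*

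*(b) Given any finite set of points in the unit ball of $\mathbb R^d$ with $|q\cdot x|\ge\mu$, where $\|q\|\le1$ and $0<\mu<1$, all labels $\mathrm{sign}(q\cdot x)$ can be found with $d\cdot\mathrm{polylog}(d/\mu)$ expected label and comparison queries.*

The proof is in Appendix A.7. For (a), the bounds of Cohen-Addad et al. (2025) are $\tilde O(d^2)$ and $O(dB\log(dB))$. Their first bound also covers arbitrary real weights, which ours does not. For (b), the bound of Kane et al. (2017) has a factor logarithmic in the number of points.

## 7 LOWER BOUNDS

**Theorem 4 (Lower bounds)** *Let $n\ge d\ge2$, $\alpha,\delta\le1/10$ and $\beta\in[1,\infty]$. Suppose a learner makes at most $T$ plays, each of at most $n_s$ items, and is $(\alpha,\delta)$-correct for all $n$-item correlation matrices of rank at most $d$. Put $b=\min\{\lfloor d/2\rfloor,\lfloor\log_dn\rfloor\}$. Then:*

*(a) $T\ge d/(3n_s)$.*

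*(b) If $\Delta\le b/10$, then $T\ge db/(1100\Delta^2)$, whatever the value of $n_s$.*

*(c) If $n\ge(4\alpha)^{-(d-1)/2}$, then $T=\Omega(d\log(1/\alpha)/\log n_s)$.*

**Proof (sketch)** Part (a) hides one good item among orthogonal ones. Part (b) uses the product construction familiar from linear bandits (Lattimore & Szepesvári, 2020). Part (c) counts transcripts, as in Nanongkai et al. (2012). The full proof is in Appendix A.8.

**Remarks** If $\Delta>b/10$, then $db/\Delta^2\le100d$. For duels, (a) and (b) therefore give $T=\Omega(d+db/\Delta^2)$ at every sharpness. Since $b\ge\frac13\min\{d,\log_dn\}$, this matches Theorem 2 up to its hidden logarithms. Theorem 3 is likewise tight for bounded $n_s$.

## 8 CONCLUSION

We determined, up to logarithms, the worst-case number of duels needed to select a near-best item under rank-$d$ correlations. The number of items affects only the cost of averaging out noise. Once $\Delta^2\ge\min\{d,\log n\}$, nearly $d$ duels suffice for every catalogue.

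We have not optimized the logarithms or the dependence on $n_s$. We also count only plays and assume that $c$ and $\Sigma$ are computed exactly. Random-walk estimates (Bertsimas & Vempala, 2004) are the natural route to an efficient implementation, which we have not analysed.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Dynamic elimination for PAC optimal item selection from relative feedback. Manuscript, n.d.

A. Ben Yahmed, M. Abeille, and C. Calauzènes. On the complexity of preference-based bandits. arXiv:2609.39351, 2026.

D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 2004.

E. M. Chayti, T. El Bakkali, and O. Saadi. Nonsmooth nonconvex optimization from noisy comparisons: Unbiased gap estimation and the price of preference feedback. arXiv:2602.05622, 2026.

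M. Chen, Y. Chen, W. Sun, and X. Zhang. Avoiding exp(R) scaling in RLHF through preference-based exploration. arXiv:2502.00666, 2025.

V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.

M. H. DeGroot. Unbiased sequential estimation for binomial populations. *Annals of Mathematical Statistics*, 1959.

J. Kahn and N. Linial. Balancing extensions via Brunn-Minkowski. *Combinatorica*, 1991.

D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 1995.

A. Kayal, S. Vakili, L. Toni, D. Shiu, and A. Bernacchia. Bayesian optimization from human feedback: Near-optimal regret bounds. *ICML*, 2025.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

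N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.

I. Lobel, R. Paes Leme, and A. Vladu. Multidimensional binary search for contextual decision-making. *Operations Research*, 2018.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

D. Nanongkai, A. Lall, A. Das Sarma, and K. Makino. Interactive regret minimization. *SIGMOD*, 2012.

A. Saha and A. Gopalan. PAC battling bandits in the Plackett-Luce model. *ALT*, 2019.

G. Zhang, N. Tatti, and A. Gionis. Finding favourite tuples on data streams with provably few comparisons. *KDD*, 2023.

## A PROOFS

### A.1 Proof of Lemma 1

Appending an unlinked $h$ multiplies $\det V_H$ by $1+\|h\|^2_{V_H^{-1}}>2$. Let $x=|H|/d$. Since $\|h\|\le2$, the arithmetic-geometric mean inequality for the eigenvalues of $V_H/\lambda$ gives
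$$2^x\le1+\frac{4x}\lambda\le\frac4\lambda(1+x)\le\frac8\lambda\,2^{x/2}.$$
Hence $x\le2\log_2(8/\lambda)$. ∎

### A.2 Proof of Lemma 2

If $\beta=\infty$, then $q\cdot h=0$ for $h\in H$. Thus $|q\cdot h_{ij}|\le\|q\|_{V_H}\le\sqrt\lambda\le\tau$ for linked pairs.

For finite $\beta$, put
$$\ell=\Big\lceil60\ln\frac{240\sqrt\gamma}\tau\Big\rceil,\quad M=1+\ln\ell,\quad \Lambda=\min\Big\{\ln\frac{n^2}{\delta'},\ \gamma\ln\frac{2\gamma}{\delta'}\Big\},\quad K=\Big\lceil\frac{32M^2\Lambda}{\beta^2\tau^2}\Big\rceil.$$

**One pair.** For $h=h_{ij}\in H$, play $\ell$ duels and form
$$X=\sum_{t=1}^\ell\frac{\mathbf 1(i\text{ wins the first }t)-\mathbf 1(j\text{ wins the first }t)}t.$$
This is a truncated inverse binomial estimator (DeGroot, 1959). Unbiased gap estimation from comparisons also appears in Chayti et al. (2026).

Let $\pi$ be the probability that $i$ wins. Then $|X|\le M$ and $\mathbb EX=\sum_{t\le\ell}(\pi^t-(1-\pi)^t)/t$. The infinite series sums to $\ln\frac\pi{1-\pi}=\beta\,q\cdot h$. Since $\max\{\pi,1-\pi\}<0.983$, the omitted tail has absolute value at most $60e^{-\ell/60}\le\tau/(4\sqrt\gamma)$.

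Let $y_h$ be the average of $K$ independent copies of $X/\beta$. As $\beta\ge1$, its bias for $q\cdot h$ is at most $\tau/(4\sqrt\gamma)$.

**Linked pairs.** Set $\hat q=V_H^{-1}\sum_hy_hh$. For a linked difference $z$, put $w=V_H^{-1}z$ and $a_h=h\cdot w$. Then
$$\lambda\|w\|^2+\sum_ha_h^2=z^\top V_H^{-1}z\le1,$$
and
$$(\hat q-q)\cdot z=-\lambda\,q\cdot w+\sum_ha_h(\mathbb Ey_h-q\cdot h)+\sum_ha_h(y_h-\mathbb Ey_h).$$
In absolute value, the first term is at most $\sqrt\lambda=\tau/2$. The second is at most $\tau/4$ by Cauchy-Schwarz.

By Hoeffding's inequality, the third exceeds $\tau/4$ in absolute value with probability at most $2\exp(-K\beta^2\tau^2/(32M^2))\le2e^{-\Lambda}$. If $\Lambda=\ln(n^2/\delta')$, a union bound over unordered pairs proves (2).

Otherwise, apply Hoeffding's inequality to each $y_h$. Except with probability $2\gamma e^{-\Lambda/\gamma}=\delta'$, all $h\in H$ satisfy $|y_h-\mathbb Ey_h|\le\tau/(4\sqrt\gamma)$. Cauchy-Schwarz then bounds the third term by $\tau/4$ for all linked $z$ at once.

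The number of duels is at most $\gamma\ell K$, which has the stated order. ∎

### A.3 Proof of Lemma 3

Suppose $y$ is covered at position $j$. Every $q\cdot g_i$ is nonnegative, so
$$s_y-s_{z_j}\le\|q\|_{U_j}\le\Big(\lambda+\sum_{i<j}(q\cdot g_i)^2\Big)^{1/2}\le\sqrt\lambda+\sum_{i<j}q\cdot g_i=\frac\tau2+s_{z_1}-s_{z_j}.\qquad∎$$

### A.4 Proof of Theorem 1

We use two published facts. Let $w$ be uniform on a convex body $W\subset\mathbb R^d$, with mean $c$ and covariance $\Sigma$, and let $h\ne0$.

- **(F1)** The variable $\xi=(w-c)\cdot h/\|h\|_\Sigma$ is log-concave with mean $0$ and variance $1$. Hence $\Pr(\xi\le0)\ge1/e$, and its density is at most $1$ (Lovász & Vempala, 2007, Lemmas 5.4 and 5.5).
- **(F2)** Every $x\in W$ satisfies $|(x-c)\cdot h|\le(d+1)\|h\|_\Sigma$ (Kannan et al., 1995, Theorem 4.1).

**Number of tests.** By (1), each cut has $q\cdot h\ge0$. Since $\|h\|\le2$, the ball of radius $\eta/2$ about $q$ always stays inside $W$.

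For an open pair, $\xi<-1/4$ implies
$$w\cdot h<c\cdot h-\tfrac14\|h\|_\Sigma<\eta-2\eta=-\eta.$$
By (F1), each cut therefore removes at least a fraction $1/e-1/4>1/9$ of the volume. After $t$ cuts we have $(8/9)^t\ge(\eta/4)^d$, so $t\le9d\ln(4/\eta)$. By Lemma 1, there are at most $\gamma$ ties.

**The shortlist.** Since $|c\cdot v_i|\le2$, there are at most $4/\eta+2$ buckets. Consider an item $i$ and its reference $r$. If they are linked, (2) gives $|e_i-(s_i-s_r)|\le\tau$.

Suppose they are not linked. We have $|c\cdot h_{ir}|\le\eta$ and the pair is not open, so $\|h_{ir}\|_\Sigma\le8\eta$. Applying (F2) to $q\in W$ gives
$$|s_i-s_r|\le\eta+8(d+1)\eta=\tau.$$
As $e_i=0$, the same error bound holds. A maximizer of $e_i$ is thus within $2\tau$ of the best item in its bucket. ∎

### A.5 Proof of Theorem 2

We first assume that (1) and (2) hold at every use.

**Structure of a round.** Binary search compares a new anchor with each of its neighbours at insertion. Consecutive anchors therefore always satisfy $s_{a_j}-s_{a_{j+1}}\ge3/\beta$.

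Lemma 1 gives $|H|\le\gamma$. An item appended to a nonempty $Z$ is not covered at the last position. So Lemma 1 also applies to the consecutive pairs of $Z$, giving $|Z|\le\gamma+1$.

**Elimination is safe.** Let $f_a$ be the finalist chosen for $a\in\{a_1,a_2\}$. By (2), every $x$ linked to $a$ has $s_x\le s_{f_a}+2\tau$. Also $\hat q\cdot h_{f_aa}\ge0$, so $s_a\le s_{f_a}+\tau$.

Suppose rule (ii) removes $x$ through a covered item $y$. Then $Z$ is nonempty and $z_1=a_3$. By (2) and Lemma 3,
$$s_x\le s_y+\frac4\beta+2\tau\le s_{a_3}+\frac4\beta+\frac52\tau\le s_{a_1}+\frac52\tau\le s_{f_{a_1}}+4\tau.$$
Thus no removed item exceeds the best finalist by more than $4\tau$.

**Each round halves $S$.** Condition on the history before the round. A *description* $D=(A,Z,H)$ consists of a set $A$ of at most two items, a list $Z$ of at most $\gamma+1$ items, and a list $H$ of at most $\gamma$ pairs. Let $E(D)$ be the set of $x\in S$ that are linked by $H$ either

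- to a member of $A$, or
- to some $y\in S$ that is covered by $Z$ and satisfies $s_x-s_y\le4/\beta$.

For fixed $q$ and $S$, this set depends only on $D$.

Consider the description the round produces, with $A$ the first two anchors (or the only one). Each sampled item is an anchor, or is linked to an anchor within $4/\beta$ of it. Each anchor is in $A$ or is covered. Hence $E(D)$ contains the whole sample. By (2), all of $E(D)$ is removed.

This description is specified by filling $p=3\gamma+3$ slots, each with a sample position or a blank. There are at most $(m+1)^p$ such patterns. Fix one, and condition on the samples at its positions. The other samples, at least $m-p$ of them, remain independent and uniform. If $|E(D)|<|S|/2$, they all lie in $E(D)$ with probability at most $2^{p-m}$.

By a union bound over patterns, the round removes at least half of $S$ except with probability $\delta'$. If this happens in every round, then $S$ is empty after $R$ rounds. Together with Theorem 1, this shows that $F$ contains an item within $6\tau$ of the best.

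**Final selection.** We have $|F|\le2R$. For $\beta=\infty$, a knockout finds the best finalist.

For finite $\beta$, use *Trace-the-Best* (Saha & Gopalan, 2019). On $N$ PL items, with subsets of any fixed size between $2$ and $N$, it is $(\epsilon',\delta')$-PAC and uses $O(N\epsilon'^{-2}\log(N/\delta'))$ plays. Take $\epsilon'=\min\{1,\beta\tau\}/4$. The resulting gap is at most
$$\frac1\beta\ln\frac{1+2\epsilon'}{1-2\epsilon'}\le\frac{8\epsilon'}\beta\le2\tau.$$
The total error is at most $8\tau=\alpha$.

**Confidence and cost.** We have $R=O(\log(d/\alpha))$. The number of tests is at most
$$9d\ln(4/\eta)+\gamma+Rm\lceil\log_2(m+1)\rceil.$$
We stop with an arbitrary output if *Collapse* exceeds its test bound or $W$ loses its interior. Either event requires a failed test.

Counting tests, estimates, halving events and the final selection, there are $O(d\log^4(d/(\alpha\delta')))$ possible failures. Each has probability at most $\delta'$ of being the first. For $C_0$ large enough, their total probability is at most $\delta$.

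The tests use $\tilde O(d)$ duels. Lemma 2 is invoked at most $R+1$ times, and the final selection uses $\tilde O(1+\Delta^{-2})$ duels. This proves the general bound. For $\beta=\infty$, tests cost one duel and estimates cost none, which gives the explicit bound. ∎

### A.6 Proof of Theorem 3

Write $k=n_s$, and replace $d$ by $d+k$ in the definition of $\delta'$.

**Hosts.** A $k$-set $G\ni i,j$ is a *host* for $i,j$ if $\theta(G)\le9k(\theta_i+\theta_j)$. Playing a host until $i$ or $j$ wins produces exactly one PL duel. It takes more than $\lceil9k\ln(1/\zeta)\rceil$ plays with probability at most $\zeta$.

**Probes.** A *probe* of $G$ plays it $O(k\log(k/\delta'))$ times. Let $\pi_x$ and $\hat\pi_x$ be the true and observed winning shares. By Bernstein's inequality, except with probability $\delta'$,
$$|\hat\pi_x-\pi_x|\le\tfrac12\max\{\pi_x,1/(4k)\}\quad\text{for all }x\in G.$$
On this event:

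- the most frequent winner $x$ has $\pi_x\ge2/(3k)$;
- $\hat\pi_y\ge1/(4k)$ implies $\pi_y\ge1/(8k)$;
- $\hat\pi_y<1/(4k)$ implies $\pi_y<1/(2k)$.

**Changes to *Collapse*.** Form the buckets at every iteration, using the current $c$. Continue while some bucket contains $k$ pairwise open items. Probe this set, and test its most frequent winner against any other member. The set is a host for that pair, and we keep it for use in Lemma 2. The bound on the number of tests is unchanged.

At termination, choose a maximal pairwise open subset of each bucket as its references. There are at most $k-1$ of them. By maximality, every item in the bucket forms a non-open pair with some reference, possibly itself. Split the bucket accordingly and keep one item from each part. The argument of A.4 applies, now with $|S|=O(kd/\alpha)$.

**Changes to a round.** Put the first $k-1$ distinct sampled items into a set $P$, or all of them if there are fewer. For each further distinct item $y$, probe $P\cup\{y\}$. If $\hat\pi_y\ge1/(4k)$, *release* $y$. Otherwise release the most frequent winner $x$ and put $y$ in its place.

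In the second case $\theta_y<\theta_x$, so $\theta(P)$ never increases. Every released item $i$ therefore satisfies $\theta_i\ge\theta(P)/(8k)$ for the final $P$. Any two released items, together with $k-2$ members of $P$, form a host.

Run the round with the released items in place of the sample, and then move $P$ from $S$ to $F$. Include $P$ in the description and in $E(D)$. This raises $p$ by $k-1$, so $m=\tilde O(d+k)$. The safety and halving arguments of A.5 are otherwise unchanged.

**Cost.** At the end $|F|\le(k+1)R$. Add arbitrary items if $|F|<k$, and run *Trace-the-Best* with subset size $k$. This takes $\tilde O(k(1+\Delta^{-2}))$ plays.

There are $\tilde O(d+k)$ probes and at most $Q=\tilde O(d+k+d\min\{d,\log n\}/\Delta^2)$ simulated duels. Run the algorithm with confidence parameter $\delta/2$, and cap each simulation using $\zeta=\delta/(2Q)$. Each probe and each simulated duel then costs $\tilde O(k)$ plays, and the total failure probability is at most $\delta$. ∎

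### A.7 Proof of Corollary 1

Both parts use *Collapse* with $\beta=\infty$, where (1) and (2) hold with certainty.

(a) Represent a member by $v=x/\sqrt d$, where $x$ is its indicator vector. For weights $w$, put $q=\pm w/(B\sqrt d)$, with the sign chosen for maximization or minimization. Take $\alpha=1/(dB)$. Distinct total weights give scores at least $\alpha>2\tau$ apart. So $O(d\log(dB))$ comparisons produce $O(d^2B)$ members that include an optimal one.

Cohen-Addad et al. (2025, Theorem 1.2) optimize over $N$ points of conic dimension $t$ with $O(t\log t\log N)$ expected comparisons. For subsets of $\{0,1\}^d$ they show $t=O(d\log d)$. Apply this to the shortlist.

(b) Take $\alpha=\mu$. All $e_i$ are zero, so each point's score is within $\tau<\mu$ of its reference's score. The two therefore have the same label.

Kane et al. (2017) label $N$ points of norm at most one and margin $\mu$ with $d\log N\cdot\mathrm{polylog}(d/\mu)$ expected label and comparison queries. Apply this to the $O(d/\mu)$ references. ∎

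### A.8 Proof of Theorem 4

In each construction we repeat vectors as needed to reach exactly $n$ items. Let $\mathbf e_j$ denote the standard basis vectors.

(a) Use the vectors $\mathbf e_1,\dots,\mathbf e_d$, and let $q=\mathbf e_j$ with $j$ uniform. Until a copy of $\mathbf e_j$ is played, the run can be coupled with the run under $q=0$. That run plays or outputs at most $n_sT+1$ distinct vectors. Hence $0.9\le(n_sT+1)/d$, and $n_sT\ge0.4d$.

(b) Let $J=\lfloor d/b\rfloor\ge2$. For $x\in[J]^b$, put $v_x=b^{-1/2}(\mathbf e_{x_1},\dots,\mathbf e_{x_b})\in\mathbb R^{Jb}$. There are $J^b\le d^b\le n$ such vectors.

Take $q=10\alpha\,v_t$ with $t$ uniform in $[J]^b$. An output $\hat x$ within $\alpha$ of the best agrees with $t$ in at least $0.9b$ blocks. Averaged over $t$ and $l\in[b]$, the probability that $\hat x_l=t_l$ is therefore at least $0.81$.

Fix $l$ and the other coordinates of $t$. Let $P_a$ be the law of the run when $t_l=a$. Let $P_0$ be its law when block $l$ of $q$ is set to zero. Put $\rho=10\Delta/b\le1$.

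For any played set, let $\pi_a$ be the probability under $P_0$ that the winner has $x_l=a$. Passing to $P_a$ multiplies the scores of these items by $e^\rho$. The Kullback-Leibler divergence of this play, from $P_0$ to $P_a$, is
$$\ln\big(1+\pi_a(e^\rho-1)\big)-\rho\pi_a\le\pi_a(e^\rho-1-\rho)\le\pi_a\rho^2.$$
Since $\sum_a\pi_a=1$, the chain rule gives $\sum_a\mathrm{KL}(P_0\|P_a)\le T\rho^2$. By the inequalities of Pinsker and Jensen,
$$\frac1J\sum_aP_a(\hat x_l=a)\le\frac1J+\sqrt{\frac{T\rho^2}{2J}}.$$
Averaging over $l$ and the other coordinates gives $T\ge2(0.31)^2J/\rho^2$. Since $J\ge d/(2b)$, this is at least $db/(1100\Delta^2)$.

(c) A maximal $2\sqrt\alpha$-separated subset of the unit ball of $\mathbb R^{d-1}$ has at least $N=\lceil(4\alpha)^{-(d-1)/2}\rceil$ points, by a volume comparison. Lift $N$ of them to the unit sphere by $x\mapsto(x,\sqrt{1-\|x\|^2})$. Distances do not decrease, so distinct lifted vectors have inner product at most $1-2\alpha$.

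Let $q$ be uniform among these vectors. Only a copy of $q$ is a correct output. Once its internal randomness is fixed, the learner has at most $n_s^T$ possible outputs. Hence $n_s^T\ge0.9N$, which proves the claim. ∎
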